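# RECURSIVE VARIANCE ESTIMATION WITH SMALL MEMORY OVER GENERAL CLASSES OF REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An i.i.d. sample of size $n$ from $(X,Y)$ is read once by a recursion whose state has $n^{o(1)}$ bits. We ask how well it can estimate the residual variance $E\,\mathrm{Var}(Y|X)$. The design law is known, the noise is subject only to a conditional fourth moment bound, and the regression function lies in a given uniformly bounded class. For every convex symmetric class the error is, up to a factor $n^{o(1)}$, at least the minimax integrated squared error for the regression function. For every class that is solid in some orthonormal system we find the exact exponent: the rate $n^{-r+o(1)}$, $0<r\le 1/2$, is attainable if and only if a linear orthogonal series estimator of the regression function has integrated squared error $n^{-r+o(1)}$. For the variance function at a point, under Hölder conditions on mean, variance and design density, the exponent of Hall and Carroll is optimal among these recursions. The lower bounds come from a general total variation inequality for recursions, which uses only a uniform bound on the likelihood ratios and their second moments.

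AMS Classification: 62 G 08, 62 L 12, 62 C 20

Key words: variance estimation, recursive estimation, memory constraints, linear estimators, minimax lower bounds.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Write

$$f(x)=E(Y|X=x),\qquad \sigma^2(x)=\mathrm{Var}(Y|X=x),$$

and assume that, for a fixed $B\ge16$,

$$E(Y^4|X)\le B. \tag{1.1}$$

The conditional law of the standardized error may depend on $X$.

For $X\in\mathbb R^d$, Stadtmüller and Tsybakov (1992) proposed the recursion

$$\hat\sigma_n^2(x)=\hat\sigma_{n-1}^2(x)+a_nh_n^{-d}k\Big(\frac{X_n-x}{h_n}\Big)\big\{(Y_n-\hat f_{n-1}(x))^2-\hat\sigma^2_{n-1}(x)\big\}, \tag{1.2}$$

where $k$ is a kernel and $\hat f_n$ is a linear recursive pilot. In their error bound the unknown mean enters through the squared error of the pilot. For $f$ and $\sigma^2$ of smoothness $\beta$ and $\gamma$ this leads to the mean square rate

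$$\max\{n^{-2\gamma/(2\gamma+d)},\ n^{-4\beta/(2\beta+d)}\}, \tag{1.3}$$

which Hall and Carroll (1989) had stated to be optimal for $d=1$. Nonrecursive estimators can in fact do better; see Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020).

We show that the principle behind (1.3) is correct for recursions with small memory, and that it holds far beyond smoothness classes.

An *$S$-bit recursion* is a scheme

$$M_t=\Phi_t(M_{t-1},Z_t,\zeta),\qquad t=1,\dots,n, \tag{1.4}$$

with output $\Psi(M_n,\zeta)$. Here $M_0$ is fixed, each $M_t$ ranges over a set of at most $2^S$ elements, and $\zeta$ is a random element independent of the sample. The measurable maps $\Phi_t,\Psi$ are arbitrary and may depend on $n$ and on the model. A fixed number of registers with polynomial range and precision corresponds to $S=\mathcal O(\log n)$. Some limit on precision is needed, since one real number can encode the whole sample. Throughout, $n\ge3$ and $\log$ is the natural logarithm.

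We begin with the residual variance $v=E\sigma^2(X)$. Let $X$ have a known law $\mu$ on an arbitrary measurable space. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$, and let $F$ be a nonempty class of functions bounded by 1 in absolute value. Put

$$V_{n,S}=\inf_{\hat v}\sup E|\hat v-v|,\qquad R_n=\inf_{\hat f}\sup E\|\hat f-f\|^2 .$$

The suprema are over all laws with $X\sim\mu$, $f\in F$ and (1.1). The first infimum is over $S$-bit recursions and the second is over all estimators. Put also

$$\rho_n=\inf_{H}\Big\{\sup_{f\in F}\mathrm{dist}^2(f,H)+\frac{\dim H}{n}\Big\}, \tag{1.5}$$

where $H$ runs over the finite-dimensional subspaces of $L_2(\mu)$. Up to constants, $\rho_n$ is the maximal risk of the best linear orthogonal series estimator of $f$.

The class $F$ is *star-shaped* if $tF\subset F$ for $0\le t\le1$. It is *solid* if it lies in the closed span of an orthonormal sequence $(\varphi_j)$ and

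$$\sum\theta_j\varphi_j\in F,\quad |s_j|\le1\quad\Longrightarrow\quad\sum s_j\theta_j\varphi_j\in F;$$

cf. Donoho, Liu and MacGibbon (1990). Besov bodies, weighted $\ell_p$ bodies and sparsity classes have this property. A solid class need not be convex.

For star-shaped $F$, let $\Delta_n$ be the supremum of those $\delta\ge0$ for which some finitely supported probability $\pi$ on $\{f\in F:\|f\|^2\ge\delta\}$ satisfies

$$\int\langle f,u\rangle^2\pi(df)\le\|u\|^2/n\qquad\text{for all }u\in L_2(\mu). \tag{1.6}$$

The following theorem is the main result.

**Theorem 1.** In the setting above let $S\ge\log n$. The constant $C$ depends only on $B$.

(i) If $F$ is convex and $F=-F$, then

$$R_n\le C(S\log n)^2\,V_{n,S}.$$

(ii) If $F$ is solid, then

$$\rho_n\le C(S\log n)^2\,V_{n,S}.$$

(iii) Let $F$ be arbitrary, and let $\rho_n=\mathcal O(n^{-r})$ with $0<r\le1/2$. Then some $\mathcal O(\log n)$-bit recursion estimates $v$ with maximal root mean square error $\mathcal O(n^{-r})$ if $r<1/2$, and $\mathcal O(n^{-1/2}\log n)$ if $r=1/2$.

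(iv) Let $F$ be star-shaped, and consider testing $f=0$ against $f\in F$, $\|f\|^2\ge\delta$. If $0<\delta<\Delta_n/(12S\log n)^2$, the two maximal error probabilities of every $S$-bit recursion sum to at least $1/2$. If $\delta>\Delta_n$, a recursion with $C\log n$ bits and $Cn$ observations makes this sum at most $1/4$.

**Corollary.** Let $F$ be solid and $0<r\le1/2$. Then $V_{n,S_n}\le n^{-r+o(1)}$ for some sequence $S_n=n^{o(1)}$ if and only if $\rho_n\le n^{-r+o(1)}$.

**Remarks:** It is well known that a pilot with $L_2$ error $n^{-1/4}$ suffices for root-$n$ estimation of $v$. By (i), the existence of such a pilot, up to $n^{o(1)}$, is necessary for recursions with $n^{o(1)}$ bits, on every convex symmetric class.

Without the memory constraint this is false. For Hölder classes and uniform design, $v$ is estimable at rate $\max\{n^{-1/2},n^{-4\beta/(4\beta+d)}\}$ (Robins, Li, Tchetgen and van der Vaart (2008)). See Kong and Valiant (2018) for linear models, and Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) for constant variance under rough designs. For convex orthosymmetric sets in the Gaussian sequence model, Jia and Polyanskiy (2025) show that unrestricted testing saves at most a square root over estimation, up to logarithms. Balakrishnan, Kennedy and Wasserman (2023) show that the squared pilot error cannot be improved when nothing else is known about $f$. In Theorem 1 the recursion knows $F$ completely.

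Part (ii) says more than (i), because $\rho_n$ can be much larger than $R_n$. Let $\mu$ be uniform on $[0,1]^d$, let $(\varphi_j)_{j\in\mathbb Z^d}$ be the real trigonometric basis, and take a class of the type studied by Barron (1993),

$$F=\Big\{\sum\theta_j\varphi_j:\ \sum(1+|j|)^\beta|\theta_j|\le1/2\Big\},\qquad 0<\beta<d/2 .$$

Estimate the coefficients with $|j|\le n^{1/(2\beta)}$ by medians of means and the others by zero. With probability at least $1-1/n$ all errors are at most $t=\mathcal O(\sqrt{\log n/n})$. Any member of $F$ whose coefficients are within $t$ of these estimates then has squared distance at most $2t$ from $f$. Residuals on a second sample therefore estimate $v$ at rate $\sqrt{\log n/n}$ in every dimension.

On the other hand, the frequencies $|j|\le K$ approximate $F$ within $K^{-\beta}$, and $F$ contains $K^d$ orthogonal functions with norms of this order. Hence $\rho_n\asymp n^{-2\beta/(2\beta+d)}$, and by the Corollary this is the exact exponent for recursions with $n^{o(1)}$ bits. Sparsity does not improve their exponent.

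For convex classes that are not solid, Theorem 1 determines the testing radius up to the stated factors, but it does not determine the exponent of $V_{n,S}$.

We now return to the variance function at a fixed point $x\in(0,1)^d$, with unknown design. Let $\mathrm{Lip}_\alpha(L)$ consist of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,l$ are bounded by $L$ and whose derivatives of order $l$ are $(\alpha-l)$-Hölder with constant $L$. Here $l$ is the largest integer less than $\alpha$.

**Theorem 2.** Fix $\beta,\gamma>0$, $L\ge2$ and $0<g^*\le1$. Consider all laws satisfying (1.1) for which $X$ has a density $g\ge g^*$ on $[0,1]^d$, $f\in\mathrm{Lip}_\beta(L)$ and $\sigma^2,g\in\mathrm{Lip}_\gamma(L)$.

(i) Some $\mathcal O(\log n)$-bit recursion estimates $\sigma^2(x)$ with maximal mean square error at most a constant times (1.3).

(ii) If $\log n\le S\le n^{\beta/(2\beta+d)}/\log n$, then every $S$-bit recursion has maximal mean square error at least

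$$c\max\{n^{-2\gamma/(2\gamma+d)},\ (nS\log^2n)^{-4\beta/(2\beta+d)}\},$$

where $c>0$ does not depend on $n$ or $S$. This remains true if $g\equiv1$ and $f$ is known to be a multiple of a single cosine of unknown frequency.

**Remark:** Part (i) needs an estimator other than (1.2). Display (2.2) in the 1992 text of Stadtmüller and Tsybakov omits the term $f(X_n)-f(x)$, which matters for rough $f$. For example, take $d=\gamma=1$, $g\equiv\sigma^2\equiv1$, $f(z)=|z-x|^{1/4}$ and the uniform kernel. Whatever the pilot, the bias $b_n$ of (1.2) satisfies

$$b_n\ge(1-a_n)b_{n-1}+ca_nh_n^{1/2}$$

for large $n$. With their choices $a_n=c^*/n$, $c^*>1/3$, and $h_n\asymp n^{-1/3}$, we get $b_n^2\ge c'n^{-1/3}$ for large $n$, whereas (1.3) equals $n^{-2/3}$.

The class in Theorem 1(i) need not contain a large hypercube, and for sparse classes the relevant priors are far from product measures. We therefore need a memory lower bound that assumes no such structure. The next result supplies it.

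**Theorem 3.** Let $Q$ be a probability on any measurable space, and let $\pi$ be a probability on a finite set $\Theta$. Let $P_\theta=(1+q_\theta)Q$, $\theta\in\Theta$, be probabilities such that $|q_\theta|\le\kappa\le1$ and

$$\sum_\theta\pi_\theta\Big(\int q_\theta u\,dQ\Big)^2\le\lambda\int u^2dQ\qquad\text{for all }u\in L_2(Q). \tag{1.7}$$

For an $S$-bit recursion, let $d_\theta$ be the total variation distance between the laws of $(M_n,\zeta)$ under i.i.d. sampling from $P_\theta$ and from $Q$. Then

$$\sum_\theta\pi_\theta d_\theta\le(1+\log_2n)\big\{2\sqrt{n\lambda S}+\kappa(S+\log n)\big\}. \tag{1.8}$$

**Remark:** Bounds of the form $nS\gtrsim1/\lambda$, up to logarithms, are known for special families. Diakonikolas, Gouleakis, Kane and Rao (2019) treat the product prior of uniformity testing, and Li and Lyu (2025) extend this to several passes. Dagan and Shamir (2018) treat likelihood ratios whose correlations of higher orders are also small. The spectral and extractor methods of Raz (2017), Garg, Raz and Tal (2018) and Garg, Kothari, Liu and Raz (2021) cover general families and strong signals, but do not give the exact power of the sample size.

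Inequality (1.8) gives that power from second moments alone. It concerns one pass, and is informative only when $\kappa(S+\log n)\log n$ is small. Truncating along the computation is an idea of Raz. Our proof caps the likelihood ratio at 1 and expresses the lost mass exactly through the last time at which the cap is reached.

## 2. Proofs

We write $c,C$ for positive constants that may change from line to line, and note that $1+\log_2n\le3\log n$. Theorem 3 is proved last, independently of the other results. We start with two lemmas.

**Lemma 1.** Let $F$ be star-shaped and $\delta>\Delta_n$. There is a nonnegative self-adjoint operator $A$ on $L_2(\mu)$ with $\mathrm{tr}A\le1$ such that, for $f\in F$,

$$\langle f,Af\rangle\ge1/n\quad\text{if }\|f\|^2\ge\delta, \tag{2.1}$$

$$\|f\|^2\le\delta+n\delta\langle f,Af\rangle . \tag{2.2}$$

**Proof.** Let $\mathcal A$ be the set of nonnegative self-adjoint operators with trace at most 1. Take finitely many $f_i\in F$ with $\|f_i\|^2\ge\delta$. Every probability $\pi$ on them violates (1.6), so

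$$\max_{A\in\mathcal A}\sum\pi_i\langle f_i,Af_i\rangle>1/n .$$

The minimax theorem, applied on the span of the $f_i$, gives one $A\in\mathcal A$ with $\langle f_i,Af_i\rangle\ge1/n$ for all $i$.

The trace class is the dual of the space of compact operators. In its weak* topology $\mathcal A$ is compact and each map $A\mapsto\langle f,Af\rangle$ is continuous. Hence (2.1) follows from the finite intersection property. If $\|f\|^2\ge\delta$, applying (2.1) to $\sqrt\delta f/\|f\|\in F$ gives (2.2). Otherwise (2.2) is trivial. ∎

Our estimators use the random sign sketch of Alon, Matias and Szegedy (1999), with a multilevel allocation of observations as in Giles (2008).

Let $f$ be an element of a Hilbert space. Suppose that for each $u$ in this space the observation $Z_t$ provides a variable $\xi_t(u)$ with

$$E\xi_t(u)=\langle f,u\rangle,\qquad E\xi_t(u)^2\le b\|u\|^2 . \tag{2.3}$$

Let $A\ge0$ have finite rank, with eigenvalues $a_i$ and orthonormal eigenvectors $\psi_i$. Draw independent random signs $s_i$ and put $U=\sum s_i\sqrt{a_i}\psi_i$, so that $\|U\|^2=\mathrm{tr}A$. Average $\xi_t(U)$ over $m$ observations, average it again over the next $m$, and multiply the two averages. We call the result $T$ an *$(A,m)$-product*. Since $E\langle f,U\rangle^2=\langle f,Af\rangle$ and $E\langle f,U\rangle^4\le3\langle f,Af\rangle^2$, conditioning on $U$ gives

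$$ET=\langle f,Af\rangle,\qquad ET^2\le E\Big(\langle f,U\rangle^2+\frac{b\,\mathrm{tr}A}{m}\Big)^2\le6\langle f,Af\rangle^2+2\Big(\frac{b\,\mathrm{tr}A}m\Big)^2. \tag{2.4}$$

Different products will use disjoint observations and independent signs. The signs are part of $\zeta$.

A weighted sum of successive products needs three registers, two for the current averages and one for the total. Below, the weights lie in $[0,1]$, and the traces and the number of observations are at most $Cn$. Fix a large constant $p$. Round each $\xi_t(U)$ and each weighted product to a multiple of $n^{-3p}$, and stop with output 0 if some $|\xi_t(U)|$ exceeds $n^p$. By (2.3), stopping has probability at most $Cn^{2-2p}$. Otherwise the total rounding error is at most $Cn^{1-2p}$. For large $p$ both bounds are at most $n^{-4}$, and the state has $\mathcal O(\log n)$ bits. These errors are absorbed in all the bounds that follow, so we calculate with exact sums.

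**Lemma 2.** Assume (2.3). Let $0<r\le1/2$ and $32/n\le\eta\le1$. Suppose that $\|f\|^2\le b\eta$ and that there are known subspaces $H_i$, $i\ge0$, with

$$\dim H_i\le b(1+\eta2^{i(1-r)}),\qquad\mathrm{dist}^2(f,H_i)\le b\eta2^{-ir}. \tag{2.5}$$

Then an $\mathcal O(\log n)$-bit recursion estimates $\|f\|^2$ with mean square error at most

$$C(\eta/n+\eta^2G^2n^{-2r}),\qquad G=\sum_{0\le l\le\log_2n}2^{-l(1/2-r)} .$$

The constants depend only on $b$.

**Proof.** Let $i_0$ be the least $i\ge0$ with $\eta2^{i(1-r)}\ge1$, and let $\Pi_{i_0}$ be the projector onto $H_{i_0}$. Its trace is at most $3b$. From the first half of the sample form as many $(\Pi_{i_0},\lceil1/\eta\rceil)$-products as possible. There are at least $n\eta/16$ of them. By (2.4), their average is unbiased for $\|\Pi_{i_0}f\|^2$ and has variance at most $C\eta/n$.

For $i>i_0$ let $\Pi_i$ project onto the orthogonal complement of $H_{i_0}+\dots+H_{i-1}$ in $H_{i_0}+\dots+H_i$. Then

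$$\mathrm{tr}\,\Pi_i\le2b\eta2^{i(1-r)},\qquad\|\Pi_if\|^2\le\mathrm{dist}^2(f,H_{i-1})\le2b\eta2^{-ir}.$$

Thus a $(\Pi_i,2^i)$-product has variance at most $C\eta^22^{-2ir}$.

Let $J$ be the largest integer with $8G2^J\le n$. For $i_0<i\le J$ average $K_i=\lceil2^{(J-i)(1/2+r)}\rceil$ such products. The number of observations needed is

$$\sum_i2^{i+1}K_i\le4G2^J\le n/2 ,$$

and the variances of these averages sum to at most

$$C\eta^2\sum_i2^{-2ir}/K_i\le C\eta^2G2^{-2Jr}.$$

The estimator is the sum of all the averages, including the first. Its absolute bias is at most $\mathrm{dist}^2(f,H_{\max(J,i_0)})\le b\eta2^{-Jr}$. Since $2^J>n/(16G)$ and $G^{1+2r}\le G^2$, the lemma follows. ∎

**Proof of Theorem 1.** We first show that for star-shaped $F$

$$\Delta_n\le576\,(S\log n)^2V_{n,S}. \tag{2.6}$$

Take $0<\delta<\Delta_n$ and a corresponding $\pi$ satisfying (1.6). Put $t=(12S\log n)^{-1}$. Under $Q$ let $X\sim\mu$, and let $Y=\pm2$ with equal probabilities, independently of $X$. For $f$ in the support of $\pi$ put

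$$q_f(z,y)=tyf(z)/4 .$$

The law $(1+q_f)Q$ satisfies (1.1), has regression function $tf\in F$, and has $v=4-t^2\|f\|^2$. Under $Q$ we have $v=4$.

For $u\in L_2(Q)$ let $\bar u(z)=(u(z,2)-u(z,-2))/2$. Then $\int q_fu\,dQ=t\langle f,\bar u\rangle/2$ and $\|\bar u\|^2\le\int u^2dQ$. So Theorem 3 applies with $\kappa=t/2$ and $\lambda=t^2/(4n)$, and the right side of (1.8) is at most $6tS\log n=1/2$. Consequently, for every $S$-bit recursion,

$$d_f\le1/2\quad\text{for some }f\in F\text{ with }\|f\|^2\ge\delta. \tag{2.7}$$

The mean absolute errors under $Q$ and $(1+q_f)Q$ sum to at least $t^2\|f\|^2(1-d_f)\ge t^2\delta/2$. Thus $V_{n,S}\ge t^2\delta/4$, which proves (2.6).

**For part (i)**

Let $\delta>\Delta_n$, and let $A$ be given by Lemma 1, with eigenvalues $a_i$ and orthonormal eigenvectors $\psi_i$. Put

$$\hat\theta_i=\frac1n\sum_{t=1}^nY_t\psi_i(X_t),\qquad D(u)=\sum_ia_i(\hat\theta_i-\langle u,\psi_i\rangle)^2 .$$

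By (1.1), $ED(f)\le\sqrt B/n$. Choose $\hat f\in F$ with $D(\hat f)\le\inf_FD+1/n$. This can be done measurably, using a countable subset of $F$ that is dense for the seminorm $\langle u,Au\rangle^{1/2}$. Then

$$\langle\hat f-f,A(\hat f-f)\rangle\le2D(\hat f)+2D(f)\le4D(f)+2/n .$$

Since $(\hat f-f)/2\in F$, (2.2) gives $E\|\hat f-f\|^2\le(6+4\sqrt B)\delta$. Hence $R_n\le C\Delta_n$, and (2.6) completes the argument.

**For part (ii)**

With $\delta$ and $A$ as above, let

$$\mathcal J=\{j:\langle\varphi_j,A\varphi_j\rangle>1/(2n\delta)\} .$$

This set has at most $2n\delta$ elements. Let $f=\sum\theta_j\varphi_j\in F$, and let $I$ be a finite set of indices disjoint from $\mathcal J$. Apply (2.2) to $\sum_{j\in I}s_j\theta_j\varphi_j\in F$ and average over independent signs $s_j$. We obtain

$$\sum_{j\in I}\theta_j^2\le\delta+n\delta\sum_{j\in I}\theta_j^2\langle\varphi_j,A\varphi_j\rangle\le\delta+\frac12\sum_{j\in I}\theta_j^2 .$$

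Therefore $\sum_{j\notin\mathcal J}\theta_j^2\le2\delta$. Taking $H=\mathrm{span}\{\varphi_j:j\in\mathcal J\}$ in (1.5) gives $\rho_n\le4\delta$. So $\rho_n\le4\Delta_n$, and we use (2.6) again.

**For part (iii)**

Put $\xi_t(u)=Y_tu(X_t)$, and let $H_i$ be a nearly optimal subspace in (1.5) for sample size $2^i$. Then (2.3) and (2.5) hold with $\eta=1$ and a constant $b$. Lemma 2 provides an estimator of $\|f\|^2$. Here $G$ is bounded if $r<1/2$, and $G=\mathcal O(\log n)$ if $r=1/2$.

One more register, rounded in the same way, holds the sum of the $Y_t^2$. It estimates $EY^2$ with root mean square error $\mathcal O(n^{-1/2})$. The assertion follows from $v=EY^2-\|f\|^2$.

**For part (iv)**

The first assertion follows from (2.7) with $\delta/t^2$ in place of $\delta$.

For the second, take $A$ from Lemma 1 and delete its eigenvalues below $1/(2n)$. The new operator $A'$ has finite rank. Since $\|f\|\le1$, (2.1) shows that $e=\langle f,A'f\rangle$ is at least $1/(2n)$ under the alternative. Under the hypothesis $e=0$. By (2.4), an average of $K$ $(A',n)$-products has mean $e$ and variance at most $C(e+1/n)^2/K$. Reject when it exceeds $1/(4n)$. For a large constant $K$, Chebyshev's inequality gives the claim. ∎

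The Corollary follows from (ii), after increasing $S_n$ to $\log n$ if necessary, and from (iii) applied with every $r'<r$ and $S_n=\log^2n$.

**Proof of Theorem 2.** Put $h=n^{-1/(2\gamma+d)}$.

**For part (i)**

We may assume that $n$ is large. Let

$$r=\min\Big\{\frac{\gamma}{2\gamma+d},\frac{2\beta}{2\beta+d}\Big\}<\frac12,\qquad\alpha=\min(\beta,\gamma),\qquad\eta=h^d .$$

Then (1.3) equals $n^{-2r}$. Also $r\le2\alpha/(2\alpha+d)$, that is, $rd/(2\alpha)\le1-r$.

Let $k$ be a bounded kernel supported on $[-1,1]^d$, with integral 1 and with vanishing moments of all positive orders less than $\gamma$. For each of the four variables $Y^*\in\{1,\,Y,\,Y^2+1,\,Y^2-1\}$ define

$$p(z)=g(z)E(Y^*|X=z),\qquad I(Y^*)=h^{-d}\int k\Big(\frac{z-x}h\Big)p^2(z)\,dz .$$

In each case $p\in\mathrm{Lip}_\alpha(C)$.

Let $w(z)$ be the square root of either the positive or the negative part of $k((z-x)/h)$. We apply Lemma 2 to the element $wp$ of $L_2([0,1]^d,dz)$, with

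$$\xi_t(u)=Y_t^*w(X_t)u(X_t).$$

Condition (2.3) follows from (1.1) and $g\le L$, and $\|wp\|^2\le C\eta$.

Divide $x+[-h,h]^d$ into $\lceil h2^{ir/(2\alpha)}\rceil^d$ equal cubes. Let $H_i$ consist of the products of $w$ with piecewise polynomials of degree less than $\alpha$ on these cubes. By Taylor's formula,

$$\mathrm{dist}^2(wp,H_i)\le C\eta2^{-ir},\qquad\dim H_i\le C(1+\eta2^{ird/(2\alpha)})\le C(1+\eta2^{i(1-r)}).$$

Run the eight resulting recursions in parallel. Subtracting the estimates for the two choices of $w$ and dividing by $\eta$, we estimate each $I(Y^*)$ with mean square error at most

$$C\{(n\eta)^{-1}+n^{-2r}\}\le Cn^{-2r}.$$

Since $g^2$ and $g^2\sigma^2$ belong to $\mathrm{Lip}_\gamma(C)$,

$$I(1)=g^2(x)+\mathcal O(h^\gamma),$$

$$\tfrac14\{I(Y^2+1)-I(Y^2-1)\}-I(Y)=g^2(x)\sigma^2(x)+\mathcal O(h^\gamma).$$

Let $\hat D$ and $\hat N$ be the estimates of the two left sides, and put $\hat\sigma^2(x)=\hat N/\max\{\hat D,(g^*)^2\}$. Then

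$$|\hat\sigma^2(x)-\sigma^2(x)|\le(g^*)^{-2}\big\{|\hat N-g^2(x)\sigma^2(x)|+L|\hat D-g^2(x)|\big\}.$$

As $h^\gamma\le n^{-r}$, part (i) follows.

**For part (ii)**

Under $Q$ let $X$ be uniform, and let $Y$ be independent of $X$, with values $-2,0,2$ and probabilities $1/8,3/4,1/8$. Then $1$, $Y$ and $Y^2-1$ are orthogonal, with second moments $1$, $1$ and $3$. Given functions $f$ and $\sigma^2$, put

$$q(z,y)=yf(z)+\tfrac13(y^2-1)\{\sigma^2(z)+f^2(z)-1\}. \tag{2.8}$$

If $|q|\le1$, then $(1+q)Q$ is a law satisfying (1.1), with uniform design, mean $f$ and variance function $\sigma^2$.

Let $K=\lceil(nS\log^2n)^{1/(2\beta+d)}\rceil$ and $a=c_0K^{-\beta}$, where $c_0$ is a small constant. For $j\in\{1,\dots,K\}^d$ take

$$f_j(z)=a\cos(2\pi j\cdot z),\qquad\sigma_j^2\equiv1-a^2/2 .$$

These functions satisfy the smoothness assumptions, and (2.8) becomes

$$q_j(z,y)=ay\cos(2\pi j\cdot z)+\tfrac16a^2(y^2-1)\cos(4\pi j\cdot z).$$

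The $q_j$ are orthogonal in $L_2(Q)$, with $\int q_j^2dQ\le a^2$ and $|q_j|\le3a$. For the uniform prior, Theorem 3 therefore applies with $\lambda=a^2K^{-d}$ and $\kappa=3a$. The choice of $K$ and the restriction on $S$ give

$$\sqrt{n\lambda S}\le c_0/\log n,\qquad\kappa(S+\log n)\le6c_0/\log n .$$

Hence $d_j\le24c_0\le1/2$ for some $j$. The variances under $Q$ and $(1+q_j)Q$ differ by $a^2/2$, so one of the two mean square errors is at least $ca^4$. This is the second term of the bound.

The first term is the usual two-point bound. In (2.8) take $f=0$ and $\sigma^2(z)=1+c_0h^\gamma\chi((z-x)/h)$, where $\chi$ is smooth, has compact support, and $\chi(0)=1$. Then $\int q^2dQ\le Cc_0^2/n$. For small $c_0$ the laws of the whole sample under $Q$ and $(1+q)Q$ are thus within total variation distance $1/2$. The values of $\sigma^2(x)$ differ by $c_0h^\gamma$, which gives the lower bound $ch^{2\gamma}$. ∎

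**Proof of Theorem 3.** Since $d_\theta$ is the average of the corresponding distances given $\zeta$, we may fix $\zeta$. All expectations and probabilities below refer to i.i.d. sampling from $Q$, and states of probability zero are ignored.

We use the recursive structure through the following fact. Let $\xi$ be a bounded function of $Z_1,\dots,Z_t$, and let $\Gamma$ be an event determined by $M_t,\dots,M_n$. Then $\Gamma$ is determined by $M_t,Z_{t+1},\dots,Z_n$, and therefore

$$E[\xi1_\Gamma]=E[\xi\,P(\Gamma|M_t)]=E[E(\xi|M_t)1_\Gamma]. \tag{2.9}$$

*Step 1: capping the likelihood ratio.* Fix $\theta$. The likelihood ratio of the state $M_t$ is

$$\Lambda_t=E\Big[\prod_{i\le t}(1+q_\theta(Z_i))\,\Big|\,M_t\Big]=E[\Lambda_{t-1}(1+q_\theta(Z_t))|M_t].$$

The second equality follows by conditioning first on $(M_{t-1},Z_t)$. Define

$$W_0^\theta=1,\qquad W_t^\theta=\min\big\{1,\ E[W^\theta_{t-1}(1+q_\theta(Z_t))|M_t]\big\}.$$

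Each $W_t^\theta$ is a function of $M_t$. By induction $0\le W_t^\theta\le\min(1,\Lambda_t)$, so

$$d_\theta=1-E\min(1,\Lambda_n)\le1-EW_n^\theta . \tag{2.10}$$

*Step 2: the last visit to the cap.* Put

$$\tau_\theta=\max\{0\le t\le n:W_t^\theta=1\},\qquad D_t^\theta=W_{t-1}^\theta q_\theta(Z_t).$$

The $D_t^\theta$ are martingale differences. The event $\{\tau_\theta<t\}$ is determined by $M_t,\dots,M_n$, and on it

$$W_t^\theta=E[W_{t-1}^\theta+D_t^\theta|M_t].$$

By (2.9),

$$E[(W_t^\theta-W_{t-1}^\theta)1\{\tau_\theta<t\}]=E[D_t^\theta1\{\tau_\theta<t\}].$$

Sum this over $t=1,\dots,n$. The left side telescopes to $EW_n^\theta-1$. Using $ED_t^\theta=0$ and (2.10), we obtain

$$d_\theta\le1-EW_n^\theta=E\sum_{t\le\tau_\theta}D_t^\theta . \tag{2.11}$$

*Step 3: dyadic decomposition.* For $0\le j\le\log_2n$ let $\mathcal E_j$ be the set of odd multiples of $2^j$ in $[1,n]$. It has at most $n2^{-j}$ elements. For $e\in\mathcal E_j$ put

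$$I_e=\{e-2^j+1,\dots,e\},\qquad\Gamma_e^\theta=\{e\le\tau_\theta<e+2^j\}.$$

By the binary expansion of $\tau_\theta$, the set $\{1,\dots,\tau_\theta\}$ is the disjoint union of those $I_e$ for which $\Gamma_e^\theta$ occurs. For fixed $j$ and $\theta$, the events $\Gamma_e^\theta$, $e\in\mathcal E_j$, are disjoint. Moreover $\Gamma_e^\theta$ is determined by $M_e,\dots,M_n$.

For each value $m$ of $M_e$ define

$$a_e(\theta,m)=P(\Gamma_e^\theta|M_e=m),\qquad\bar a_e(m)=\sum_\theta\pi_\theta a_e(\theta,m),$$

$$U_e(m)=\sum_{t\in I_e}\sum_\theta\pi_\theta a_e(\theta,m)D_t^\theta .$$

From (2.11) and (2.9), the latter applied at time $e$,

$$\sum_\theta\pi_\theta d_\theta\le\sum_j\sum_{e\in\mathcal E_j}E\,U_e(M_e). \tag{2.12}$$

*Step 4: one interval and one state.* For any numbers $c_\theta$ put $u=\sum\pi_\theta c_\theta q_\theta$. Then $\int u^2dQ=\sum\pi_\theta c_\theta\int q_\theta u\,dQ$, so the Cauchy–Schwarz inequality and (1.7) give

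$$\int\Big(\sum_\theta\pi_\theta c_\theta q_\theta\Big)^2dQ\le\lambda\sum_\theta\pi_\theta c_\theta^2 . \tag{2.13}$$

Fix $e\in\mathcal E_j$ and $m$, and write $\bar a=\bar a_e(m)$. If $\bar a=0$ then $U_e(m)=0$, so let $\bar a>0$.

The variable $U_e(m)$ is a sum of $2^j$ martingale differences, each bounded in absolute value by $\kappa\bar a$. Apply (2.13) with $c_\theta=a_e(\theta,m)W_{t-1}^\theta$. Since $c_\theta^2\le a_e(\theta,m)$, each difference has conditional variance at most $\lambda\bar a$. The inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ now yields

$$E\exp(sU_e(m))\le\exp(s^22^j\lambda\bar a)\qquad\text{for }s>0,\ s\kappa\bar a\le1 .$$

Put $\ell_e(m)=-\log P(M_e=m)$. By Jensen's inequality,

$$E[U_e(m)|M_e=m]\le\frac1s\log E[\exp(sU_e(m))|M_e=m]\le\frac{\ell_e(m)}s+s2^j\lambda\bar a .$$

Taking the infimum over the admissible $s$ gives

$$E[U_e(m)|M_e=m]\le2\sqrt{2^j\lambda\,\bar a_e(m)\ell_e(m)}+\kappa\,\bar a_e(m)\ell_e(m). \tag{2.14}$$

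*Step 5: summation.* Fix $j$, and abbreviate $\bar a_e=\bar a_e(M_e)$ and $\ell_e=\ell_e(M_e)$. Disjointness of the events $\Gamma_e^\theta$ gives $\sum_{e\in\mathcal E_j}E\bar a_e\le1$. Also $E\ell_e$ is the entropy of $M_e$, which is at most $S$. By the Cauchy–Schwarz inequality,

$$\sum_{e\in\mathcal E_j}E\sqrt{2^j\lambda\bar a_e\ell_e}\le\sqrt{2^j\lambda\cdot n2^{-j}S}=\sqrt{n\lambda S}. \tag{2.15}$$

Finally, $E\exp(\ell_e)\le2^S$. Using disjointness once more, and then Jensen's inequality,

$$\sum_{e\in\mathcal E_j}E[\bar a_e\ell_e]=\sum_\theta\pi_\theta E\sum_{e\in\mathcal E_j}1_{\Gamma_e^\theta}\ell_e\le E\max_{1\le e\le n}\ell_e\le\log\sum_{e=1}^nE\exp(\ell_e)\le S+\log n. \tag{2.16}$$

By (2.14)–(2.16), each $j$ contributes at most $2\sqrt{n\lambda S}+\kappa(S+\log n)$ to (2.12). There are at most $1+\log_2n$ values of $j$, and (1.8) follows. ∎

## References

**Alon N., Matias Y., Szegedy M.** (1999), The space complexity of approximating the frequency moments. J. Comput. System Sci. 58, 137–147.

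**Aronow P.M., Lopatto P.** (2026), Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

**Balakrishnan S., Kennedy E., Wasserman L.** (2023), The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

**Barron A.R.** (1993), Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 930–945.

**Dagan Y., Shamir O.** (2018), Detecting correlations with little memory and communication. Proc. COLT 2018.

**Diakonikolas I., Gouleakis T., Kane D.M., Rao S.** (2019), Communication and memory efficient testing of discrete distributions. arXiv:1906.04709.

**Dobriban E., Mukherjee R., Robins J.M., Wang Z.** (2026), Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

**Donoho D.L., Liu R.C., MacGibbon B.** (1990), Minimax risk over hyperrectangles, and implications. Ann. Statist. 18, 1416–1437.

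**Garg S., Kothari P.K., Liu P., Raz R.** (2021), Memory-sample lower bounds for learning parity with noise. Proc. APPROX/RANDOM 2021.

**Garg S., Raz R., Tal A.** (2018), Extractor-based time-space lower bounds for learning. Proc. STOC 2018.

**Giles M.B.** (2008), Multilevel Monte Carlo path simulation. Oper. Res. 56, 607–617.

**Hall P., Carroll R.J.** (1989), Variance function estimation in regression: the effect of estimating the mean. J. R. Statist. Soc. B 51, 3–14.

**Jia Z., Polyanskiy Y.** (2025), Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

**Kong W., Valiant G.** (2018), Estimating learnability in the sublinear data regime. arXiv:1805.01626.

**Li Q., Lyu X.** (2025), Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.

**Raz R.** (2017), A time-space lower bound for a large class of learning problems. Proc. FOCS 2017.

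**Robins J., Li L., Tchetgen E., van der Vaart A.** (2008), Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

**Shen Y., Gao C., Witten D., Han F.** (2020), Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

**Stadtmüller U., Tsybakov A.B.** (1992), Nonparametric recursive variance estimation. Preprint, August 1992. Published in Statistics 27 (1995), 55–63.

**Wang L., Brown L.D., Cai T.T., Levine M.** (2008), Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.
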